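# Combinatorial Pure Exploration over Two Matroids: The Hardest Pair Sets the Price of Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Cao and Krishnamurthy for combinatorial pure exploration depend on two parameters of the decision set. The minimum distance $\Psi$ accounts for the hardest comparison between two candidates, and the growth rate $\Phi$ accounts for making all comparisons at once. We ask whether $\Phi$ adds anything to $\Psi$ on the classical families that admit an optimization oracle.

For the common bases of any two matroids on $n$ elements, which include bipartite matchings, paths in acyclic graphs, flows and arborescences, we prove that $\Phi=O(\log^3 n)/\Psi$. With three matroids, $\Phi\Psi$ can be linear in $n$. More generally, for two matroids, any allocation of samples that resolves each pair of candidates separately satisfies the normalized regret inequality, up to logarithmic factors. This identifies, up to such factors, the minimax rate over all non-interactive allocations. For flows it also gives a two-point formula for the Gaussian-width complexity of every instance. The proofs combine random separators of exchange graphs with a compression lemma for common bases.

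## 1 Introduction

Selecting the best of exponentially many matchings, paths or trees from noisy measurements is difficult for two reasons. Two candidates may be hard to tell apart, and there are many opportunities to be misled. The first difficulty is captured by two-point testing. The second is usually much harder to quantify.

Cao and Krishnamurthy (2017) separate the two effects in the combinatorial pure exploration model of Chen et al. (2014). With $K$ arms and normalized gap $\Delta$, they show that uniform sampling finds the optimum with probability $1-\delta$ from

$$O\Big(\frac{K}{\Delta^2}\Big(\Phi+\frac{\log(K/\delta)}{\Psi}\Big)\Big)\tag{1}$$

samples. The same combination of parameters governs their interactive algorithm, which takes $\Phi$ as input and accesses the decision set through a linear optimization oracle.

In each of their four examples, $\Phi=O(\log K)/\Psi$. This is not a general law, since a good error-correcting code has $\Phi\Psi$ of order $K$. However, we know of no good code with an efficient exact oracle. This suggests a question that does not seem to have been asked:

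*Is the collapse of $\Phi$ to $1/\Psi$ an accident of these examples, or is it forced by the structure that makes optimization tractable?*

We show that it is forced throughout the range of weighted matroid intersection.

**Our Contributions.**

1. For the common bases of two arbitrary matroids, we prove $\Phi=O(\log^3 n)/\Psi$. One logarithm is necessary, and the statement fails by a nearly linear factor for three matroids.
2. We extend this bound to a normalized regret inequality for arbitrary allocations and arbitrary weighted distances. Its hypothesis involves only two candidates at a time.
3. We determine the minimax rate over all non-interactive allocations, up to logarithms and rounding. The matching lower bound uses only two-point tests.
4. For flows, including paths and bipartite matchings, we show that the Gaussian-width complexity of Katz-Samuels et al. (2020) is within logarithmic factors of a pairwise program on every instance.

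**Our Techniques.** We give every common base near a fixed center a short description. If common bases are far apart, the exchange graph of each one has no short directed cycle. It then has a balanced random separator on which a nearby base makes few changes.

For general matroids, fixing the separator does not decouple its two sides. The main new step shows that if a base makes $j$ changes on the separator, then its restriction to either side can be replaced by a canonical set specified by only $j$ more elements. The two sides can then be described independently and recursively.

Under non-uniform allocations, short cycles may exist and may obstruct the separator. We show that the region where this happens contributes so little variance that it need not be described.

## 2 Preliminaries

There are $K$ arms. A sample from arm $a$ has mean $\mu_a$ and is sub-Gaussian with variance parameter $1$. Given $\mathcal V\subseteq\{0,1\}^K$ with $|\mathcal V|\ge2$, the goal is to find $v^\star=\arg\max_{v\in\mathcal V}\langle\mu,v\rangle$, which we assume is unique. We identify sets with their indicator vectors and write $\ominus$ for symmetric difference.

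For nonnegative weights $w$, let $d_w(u,v)=\sum_{a\in u\ominus v}w_a$, and let $d=d_{\mathbf 1}$. The parameters in (1) are

$$\Psi=\min_{u\ne v}d(u,v),\qquad \Phi=\max_{v\in\mathcal V,\;k\ge1}\frac{\log|\{u\in\mathcal V:d(u,v)=k\}|}{k}.$$

Let $\mathcal S(\Delta)$ be the set of $\mu$ satisfying $\langle\mu,v^\star-u\rangle\ge\Delta\,d(v^\star,u)$ for all $u\in\mathcal V$. The letter $C$ denotes universal constants.

**Definition.** $\mathcal V$ is an *intersection class of size $n$* if there are two matroids on an $n$-element set $E$ and a map $\phi:[K]\to E$ such that

$$\mathcal V=\{\phi^{-1}(B): B\text{ is a base of both matroids}\}.$$

An element may thus carry several arms or none. The matroids need not be representable. We write $L=\log_2 n$.

**Example 1 (Trees).** The bases of one matroid form an intersection class with $n=K$, which covers spanning trees and Top-$k$. Arborescences are the common bases of a graphic matroid and a partition matroid.

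**Example 2 (Flows).** In a *flow class*, the arms are the arcs of a digraph, and $\mathcal V$ consists of the $0/1$ flows with a prescribed excess at each vertex. Bipartite perfect matchings and source–sink paths in acyclic graphs are special cases.

A flow class is an intersection class of size $2K$. Give each arc a "used" element at its head and an "unused" element at its tail. One partition matroid selects one element per arc. The other fixes the number selected at each vertex to be its out-degree plus its excess.

**A pairwise complexity measure.** An allocation is a vector $\tau\in\mathbb R_{>0}^K$ of sample sizes. Put $\|x\|_\tau^2=\sum_a x_a^2/\tau_a$, so that $\|u-u'\|_\tau$ is the noise level in a comparison of $u$ with $u'$. Define

$$\mathrm{Pair}(w)=\inf\Big\{\sum_a\tau_a:\ \|u-u'\|_\tau\le d_w(u,u')\ \text{ for all }u,u'\in\mathcal V\Big\}.\tag{2}$$

The constraints make no allowance for the number of pairs. Taking $\tau_a=1/\Psi$ shows that $\mathrm{Pair}(\mathbf 1)\le K/\Psi$.

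**Prior results.** Chen et al. (2017) define $\mathrm{Low}(\mu)$ as the least total allocation with $\|u-v^\star\|_\tau\le\langle\mu,v^\star-u\rangle$ for all $u$. They prove a lower bound of order $\mathrm{Low}\cdot\log(1/\delta)$, and their algorithm also pays $\mathrm{Low}\cdot\log|\mathcal V|$.

Katz-Samuels et al. (2020) replace this union bound by a Gaussian width. With independent $\xi_a\sim N(0,1/\tau_a)$, let

$$\Gamma(\mu)=\inf\Big\{\sum_a\tau_a:\ \mathbb E\max_{u\ne v^\star}\frac{|\langle\xi,u-v^\star\rangle|}{\langle\mu,v^\star-u\rangle}\le1\Big\}.$$

Up to constants, this is $\gamma^*+\rho^*$ in their notation. Their algorithm uses $\tilde O(\Gamma+\mathrm{Low}\log(1/\delta)+K)$ samples. They show that the width reduces to two-point quantities for a single matroid. Maiti, Xu and Jamieson (2026) show that a Gaussian width also governs fixed designs for approximate identification in linear bandits.

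**Related work.** Bounds on the number of near-minimum objects are known for cuts (Karger, 1993), cycles (Subramanian, 1995), cycles of faces of matroid intersection polytopes (Gurjar and Thierauf, 2017), and circuits of regular matroids (Gurjar and Vishnoi, 2019). These bounds assume that *all* circuits are long, including those that are not the difference of two feasible solutions. We assume only that feasible solutions are far apart, which is much weaker (Section 4).

The closest precedent for our first theorem is the trellis bound of Lafourcade and Vardy (1995). It bounds the number of paths in a layered graph in terms of their minimum distance and loses only one logarithm. Kashyap (2008) shows that certain linear codes with efficient maximum-likelihood decoders are not asymptotically good.

Our separator adapts directed region growing (Seymour, 1995), in the randomized form with a low-diameter core due to Bernstein, Nanongkai and Wulff-Nilsen (2022). The compression lemma serves the purpose that representative families serve for linear matroids (Lovász, 1977; Marx, 2009). It is derived from Frank's weight-splitting theorem and needs no representation.

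## 3 Results

The first theorem answers the question in the introduction.

**Theorem 1 (Volume growth).** *Let $\mathcal V$ be an intersection class of size $n$. For every $v\in\mathcal V$ and $k\ge1$,*

$$\log|\{u\in\mathcal V:d(u,v)\le k\}|\le CL^3k/\Psi .$$

*In particular, $\Phi\le CL^3/\Psi$.*

On these classes, (1) is therefore within logarithmic factors of the cost of distinguishing the closest two candidates by uniform sampling. The interactive algorithm of Cao and Krishnamurthy accepts any upper bound on $\Phi$, so it can be run with $CL^3/\Psi$ at a polylogarithmic cost.

For uniform allocations, the hardest pair is the closest pair. The next theorem shows that the hardest pair is decisive for every allocation.

**Theorem 2 (Pairwise normalized regret inequality).** *Let $\mathcal V$ be an intersection class of size $n$, and let $w\ge0$ and $\tau$ satisfy the constraints in (2). Let $\xi$ have independent centered coordinates, with $\xi_a$ sub-Gaussian with variance parameter $1/\tau_a$. For every $v\in\mathcal V$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

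$$|\langle\xi,u-v\rangle|\le C\big(L^{7/2}+\sqrt{\log(1/\delta)}\big)\,d_w(u,v)\qquad\text{for all }u\in\mathcal V.$$

Call an algorithm *non-interactive* if it chooses its sample sizes, possibly at random, before seeing any data.

**Theorem 3 (Non-interactive upper and lower bound).** *Let $\delta\in(0,1/4)$.*

*(a) For an intersection class of size $n$, there is a fixed allocation of at most*

$$K+\frac{C\,\mathrm{Pair}(\mathbf 1)}{\Delta^2}\big(L^7+\log(1/\delta)\big)$$

*samples under which the empirical maximizer errs with probability at most $\delta$ on every $\mu\in\mathcal S(\Delta)$.*

*(b) For any $\mathcal V$ and unit-variance Gaussian arms, a non-interactive algorithm with error at most $\delta$ throughout $\mathcal S(\Delta)$ has expected sample size at least*

$$\frac{\mathrm{Pair}(\mathbf 1)}{2\Delta^2}\log\frac1{4\delta}.$$

*If means are restricted to $[-1,1]$, part (b) holds for all $\Delta$ below a positive threshold depending only on $\mathcal V$.*

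### 3.1 An instance-dependent formula

Call $w\ge0$ *admissible* for $\mu$ if $d_w(u,v^\star)\le\langle\mu,v^\star-u\rangle$ for all $u\in\mathcal V$. For example, the arm gaps $\Delta_a$ of Cao and Krishnamurthy form an admissible vector. Let $\mathrm{Pair}^\star(\mu)$ be the infimum of $\mathrm{Pair}(w)$ over admissible $w$.

**Theorem 4 (Gaussian width as a pairwise program).** *For every intersection class and every $\mu$, we have $\Gamma(\mu)\le CL^7\,\mathrm{Pair}^\star(\mu)$. For every flow class, also $\Gamma(\mu)\ge\frac2\pi\,\mathrm{Pair}^\star(\mu)$.*

### 3.2 The covering theorem

All of the upper bounds follow from one statement about two weight functions. In our applications, $w$ measures signal and $\omega$ measures variance.

**Theorem 5 (Covering).** *Let $\mathcal C$ be the set of common bases of two matroids on $E$, where $|E|=n\ge2$. Let $w,\omega\in\mathbb R_{\ge0}^E$ and $\ell>0$ satisfy*

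$$d_\omega(u,u')\le d_w(u,u')\quad\text{for all }u,u'\in\mathcal C\text{ with }d_w(u,u')\le\ell.\tag{H}$$

*For every $v\in\mathcal C$ and $k\ge\ell$, there is a list $\mathcal L$ of subsets of $E$ with $\log|\mathcal L|\le C_0L^3k/\ell$ such that every $u\in\mathcal C$ with $d_w(u,v)\le k$ satisfies*

$$\min_{\hat u\in\mathcal L}d_\omega(u,\hat u)\le C_0L^2k .$$

*Here $C_0\ge1$ is a universal constant.*

Appendix A derives Theorems 1–3, Appendices C and D prove Theorem 5, and Appendix E proves Theorem 4.

## 4 Examples and Comparisons

Calculations are in Appendix B.

**Comparison with Cao and Krishnamurthy (2017).** Take $q^2$ disjoint paths of length $q$ out of a source and $q^2$ such paths into a sink. Join every end of the first group to every start of the second, and place $h$ copies of this graph in series. For source–sink paths, the sample sizes are as follows, with logarithms and the factor $\Delta^{-2}$ omitted.

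| Method | Samples |
|---|---|
| Estimating every arm to accuracy $\Delta$ | $hq^4$ |
| Uniform sampling, bound (1) | $hq^3$ |
| Pairwise allocation with a union bound over $\mathcal V$ | $h^2q^2$ |
| Theorem 3 | $hq^2$ |

The underlying graph has cycles of length four, while $\Psi=2q+2$. Counting bounds based on girth therefore do not detect its distance.

**Comparison with Chen et al. (2017).** The program $\mathrm{Low}$ constrains only pairs that contain $v^\star$, and the other pairs cannot be dropped from Theorem 4. Join a source to a sink by $m\ge2$ chains, each consisting of $q$ consecutive pairs of parallel arcs. For $\mu=2v^\star-\mathbf 1$, we have $\mathrm{Low}\le2(m+q)$ but $\mathrm{Pair}^\star\ge(m-1)q/4$. By Theorem 4, for flows, comparisons between two suboptimal candidates explain the whole difference between $\mathrm{Low}$ and $\Gamma$, up to logarithms.

**Limits of the results.** The class of $n$ disjoint sets of equal size is an intersection class of size $n$ with $\Phi\Psi=\log(n-1)$. So Theorem 1 needs at least one logarithm. The restriction to two matroids is also necessary.

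**Proposition 6 (Three matroids).** *For all large $K$, some decision set defined by three matroids on $4K$ elements has $\Phi\Psi=\Omega(K)$ and $\mathrm{Pair}(\mathbf 1)\le4$. On this set, every algorithm with error at most $1/4$ throughout $\mathcal S(\Delta)$ needs a budget of $\Omega(K/\Delta^2)$ samples.*

**A consequence for codes.** Taking $k=K$ in Theorem 1 gives $\Psi\log|\mathcal V|\le CKL^3$. Describing any asymptotically good code, linear or not, as an intersection class therefore requires $\exp(\Omega(K^{1/3}))$ elements.

## 5 Discussion and Open Problems

For two matroids, multiple testing costs only polylogarithmically more than the hardest pairwise test. This principle fails at three matroids, where linear optimization also becomes intractable. Several questions remain.

- We have not determined the correct power of the logarithm. Is $\Phi=O(\log n)/\Psi$ for every intersection class?
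- Our separator does not handle blossoms. Do Theorems 1 and 2 hold for perfect matchings in non-bipartite graphs?
- Program (2) has exponentially many constraints, and we do not give an efficient algorithm for it. Can it be approximated in polynomial time?

## Appendix A. Non-interactive analysis

For $x\in\mathbb R_{\ge0}^K$, define $\bar x\in\mathbb R^E$ by $\bar x_e=\sum_{a\in\phi^{-1}(e)}x_a$. Then $d_{\bar x}(B,B')=d_x(\phi^{-1}B,\phi^{-1}B')$ for all $B,B'\subseteq E$.

### A.1 Proof of Theorem 1

For $k<\Psi$ the ball is a single point. Otherwise, apply Theorem 5 with $w=\bar{\mathbf 1}$, $\ell=\Psi/2$ and $\omega=\lambda w$, where $\lambda>C_0L^2k$.

Two common bases with $d_w\le\ell$ have $d_w=0$, so (H) holds. Every base in the ball is at $d_w$-distance less than one from a member of $\mathcal L$. Since $w$ is integral, the two have the same preimage under $\phi$. The ball in $\mathcal V$ thus has at most $|\mathcal L|$ members. ∎

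### A.2 Proof of Theorem 2

We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). For a process with sub-Gaussian increments on a metric space with covering numbers $N(\epsilon)$, with probability at least $1-2e^{-x^2}$ all increments are at most

$$C\Big(\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon+x\cdot\mathrm{diam}\Big).$$

Fix $k>0$ and let $\mathcal U_k=\{u\in\mathcal V:d_w(u,v)\le k\}$, with the metric $\|\cdot\|_\tau$. Its diameter is at most $2k$. For $0<\epsilon\le2k$, put

$$\ell=\frac{\epsilon^2}{4C_0L^2k}\le k,\qquad \omega_e=\frac1\ell\sum_{a\in\phi^{-1}(e)}\frac1{\tau_a}.$$

The constraints in (2) give $d_\omega\le d_{\bar w}^2/\ell$ on common bases, which implies (H) for $\bar w$ and $\omega$. Theorem 5 covers $\mathcal U_k$ by balls of $\|\cdot\|_\tau$-radius $(C_0L^2k\ell)^{1/2}=\epsilon/2$. Moving their centers into $\mathcal U_k$ gives

$$\log N(\epsilon)\le4C_0^2L^5k^2/\epsilon^2 .$$

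Also $\log N(\epsilon)\le\log|\mathcal V|\le n$. Splitting the integral at $k/\sqrt n$ bounds it by $CL^{7/2}k$. So with probability at least $1-2e^{-x^2}$,

$$\max_{u\in\mathcal U_k}|\langle\xi,u-v\rangle|\le C(L^{7/2}+x)k.\tag{3}$$

For $u\ne v$, the distance $d_w(u,v)\ge\|u-v\|_\tau$ is positive, and it lies in $[\bar w_e,n\bar w_e]$ for some $e\in E$. These distances therefore meet at most $n(L+2)$ intervals $(k/2,k]$ with $k$ an integer power of two. Apply (3) to each such $k$, with $x^2=\log(2n(L+2)/\delta)$. ∎

### A.3 Proof of Theorem 3

*(a)* Choose $\tau$ feasible for $\mathrm{Pair}(\mathbf 1)$ with total at most $2\,\mathrm{Pair}(\mathbf 1)$. Sample arm $a$ exactly $\lceil\beta\tau_a\rceil$ times, where $\beta=C(L^7+\log(1/\delta))/\Delta^2$, and let $\hat\mu$ be the vector of sample means.

Theorem 2 applies to the allocation $\beta\tau$ and the weights $\beta^{-1/2}\mathbf 1$. For $C$ large, with probability at least $1-\delta$ we have $|\langle\hat\mu-\mu,u-v^\star\rangle|<\Delta\,d(u,v^\star)$ for all $u\ne v^\star$. On this event the empirical maximizer is $v^\star$.

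*(b)* Let $\tau_a$ be the expected number of samples of arm $a$, plus some $\eta>0$. Let $u,u'$ be adjacent vertices of $\mathrm{conv}(\mathcal V)$. Choose $\theta$ with $\langle\theta,u\rangle=\langle\theta,u'\rangle\ge\langle\theta,x\rangle+1$ for every other $x\in\mathcal V$. Define

$$h_a=\frac{\Delta\,d(u,u')\,(u_a-u'_a)}{\tau_a\|u-u'\|_\tau^2},\qquad \mu^\pm=2\Delta K\theta\pm h .$$

Then $\langle h,u-u'\rangle=\|h\|_1=\Delta\,d(u,u')\le\Delta K$. Hence both $\mu^+$ and $\mu^-$ lie in $\mathcal S(\Delta)$, with optima $u$ and $u'$ respectively. Their entries are at most $\Delta K(2\|\theta\|_\infty+1)$ in absolute value, so they lie in $[-1,1]$ for small $\Delta$.

The Kullback–Leibler divergence between the two experiments is at most

$$2\sum_a\tau_ah_a^2=\frac{2\Delta^2d(u,u')^2}{\|u-u'\|_\tau^2}.$$

By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. With $\beta=2\Delta^2/\log(1/(4\delta))$, it follows that $\|u-u'\|_{\beta\tau}\le d(u,u')$.

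For a general pair, write $u'-u=\sum_i\lambda_i(u_i-u)$, where $\lambda_i\ge0$ and each $u_i$ is adjacent to $u$. Since $d(u,x)=\langle\mathbf 1-2u,x-u\rangle$,

$$\|u'-u\|_{\beta\tau}\le\sum_i\lambda_i\,d(u,u_i)=d(u,u').$$

Thus $\beta\tau$ is feasible for $\mathrm{Pair}(\mathbf 1)$. Let $\eta\to0$. ∎

## Appendix B. Calculations for examples

**The series graph.** Let $q\ge2$. We have $K=h(q^4+2q^3)$ and $\log|\mathcal V|=4h\log q$. Within one copy, two distinct paths differ in two middle arcs and in $2q$ or $4q$ other arcs. Hence $\Psi=2q+2$.

Set $\tau_a=q^{-2}$ on middle arcs and $\tau_a=q^{-1}$ elsewhere. The squared noise levels in the two cases are $4q^2\le(2q+2)^2$ and $6q^2\le(4q+2)^2$. The triangle inequality extends feasibility to $h$ copies, so $\mathrm{Pair}(\mathbf 1)\le3hq^2$.

**The parallel chains.** The allocation equal to $1$ on the chain containing $v^\star$ and $1/q$ elsewhere is feasible for $\mathrm{Low}$. Its total is at most $2(m+q)$.

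Now fix an admissible $w$ and any other chain. Let $W_i$ be the total weight of its $i$th pair of arcs. Its heaviest path has weight at least $\frac12\sum_iW_i$ and gap $2q$, so $\sum_iW_i\le4q$. By (2), the allocations on the $i$th pair satisfy $1/\tau+1/\tau'\le W_i^2$, so $\tau+\tau'\ge4/W_i^2$. By convexity, the chain receives at least $q/4$ in total.

**Proof of Proposition 6.** We use the encoding behind the oracle lower bound for matroid parity (Jensen and Korte, 1982). For each arm $a$, take four elements $e_a,e'_a,f_a,f'_a$ and set $\phi(a)=e_a$. The first matroid selects one element from each block $\{e_a,f_a\}$ and $\{e'_a,f'_a\}$. The second does the same for $\{e_a,f'_a\}$ and $\{e'_a,f_a\}$.

Their common bases are the sets $B_x$, for $x\in\{0,1\}^K$, that contain $e_a,e'_a$ when $x_a=1$ and $f_a,f'_a$ otherwise. Any two of these differ in at least four elements. So for any $\mathcal V$, the $2K$-element sets other than $\{B_x:x\notin\mathcal V\}$ are the bases of a sparse paving matroid. The three matroids together define $\mathcal V$.

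Take a Gilbert–Varshamov code with $\Psi\ge K/4$ and $\log|\mathcal V|=\Omega(K)$. Some sphere has at least $(|\mathcal V|-1)/K$ points, so $\Phi=\Omega(1)$. Also $\mathrm{Pair}(\mathbf 1)\le K/\Psi\le4$.

Finally, let $v^\star$ be uniform on $\mathcal V$ and let $\mu=\Delta(2v^\star-\mathbf 1)$. Each Gaussian sample carries at most $\Delta^2/2$ nats of information about $v^\star$. Fano's inequality gives the lower bound. ∎

## Appendix C. Proof of Theorem 5

For a common base $z$ of matroids $M_1,M_2$, the *exchange graph* $D_z$ has the ground set as its vertex set. For $y\in z$ and $x\notin z$, it has

- an arc $y\to x$ if $z-y+x$ is a base of $M_1$;
- an arc $x\to y$ if $z-y+x$ is a base of $M_2$.

The weight of a walk is the total weight of its vertices, counted with multiplicity and including both ends. In a closed walk, the coinciding ends are counted once. The following three lemmas are proved in Appendix D.

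**Lemma 7 (Separator).** *Let $D$ be a digraph on $N\ge1$ vertices with vertex weights $w\ge0$, and let $\ell,\rho>0$. There is a randomized procedure that fails with probability at most $Ne^{-\rho\ell/8}$ and otherwise partitions the vertices into sets $P,G,Q,X$ such that:*

1. *No arc goes from $P$ to $G\cup Q$, or from $G$ to $Q$.*
2. *$|P|,|Q|\le5N/6$.*
3. *If $N\ge2$, then for all $e,f\in G$, possibly equal, $D$ has a walk from $e$ to $f$ with at least one arc and weight at most $\ell/4$.*

*For each vertex $e$, the probability of succeeding with $e\in X$ is at most $\rho w_e$.*

**Lemma 8 (The core has small variance).** *Assume (H). Let $u,z$ be common bases, and let $P,G,Q,X$ be a partition of $D_z$ with properties 1 and 3. With $j=|X\cap(u\ominus z)|$,*

$$d_\omega(u\cap G,z\cap G)\le3\,d_w(u,z)+j\ell .$$

**Lemma 9 (Compression).** *Let $z$ be a common base, and let $P,X,Q$ partition the ground set so that $D_z$ has no arc from $P$ to $Q$. Fix $Y\subseteq X$ and put $j=|Y\ominus(z\cap X)|$. There is a map $\pi$ from pairs of subsets of $Q$ to subsets of $Q$ with the following property. For every common base $u$ with $u\cap X=Y$, there are $J_1,J_2\subseteq Q$ with $|J_1|+|J_2|\le j$ such that*

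$$(u\setminus Q)\cup\pi(J_1,J_2)$$

*is a common base. The same conclusion holds with $P$ in place of $Q$.*

The map $\pi$ does not depend on $u$.

**The encoding.** Put $H=1+\lfloor\log_{6/5}n\rfloor$ and $\rho=8\log(4nH)/\ell$. Assign an independent random seed to each node of a binary tree with $H$ levels. Fix $u\in\mathcal C$ with $d_w(u,v)\le k$. We construct a transcript and an approximation $\hat u$.

Each visited node holds a pair $(F,b)$ with $F\subseteq E$, $b\subseteq E\setminus F$ and

$$(u\cap F)\cup b\in\mathcal C.\tag{4}$$

The root holds $(E,\emptyset)$. The sets $y\subseteq F$ with $y\cup b\in\mathcal C$ are exactly the common bases of the minors $(M_i/b)|F$, and they inherit (H). At a node with $F\ne\emptyset$, work in these minors as follows.

1. Let $z$ be the common base closest to $v\cap F$ in $d_w$, with ties broken by a fixed rule. By (4) and the triangle inequality,
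$$d_w(u\cap F,z)\le2\,d_w(u\cap F,v\cap F).\tag{5}$$
2. Apply Lemma 7 to $D_z$ using this node's seed. If it fails, stop at this node and set $j=0$. Otherwise, record $X\cap(u\ominus z)$ and let $j$ be its size. This record determines $Y=u\cap X$.
3. Let $\hat u$ agree with $u$ on $X$ and with $z$ on $G$.
4. Apply Lemma 9 to the partition $(P,X,G\cup Q)$ and the base $u\cap F$, obtaining a replacement $y\subseteq G\cup Q$. Record the two sets that specify $y$. The left child holds $(P,\,b\cup Y\cup y)$.
5. Apply the last sentence of Lemma 9 to $(P\cup G,X,Q)$, obtaining a replacement $y'\subseteq P\cup G$. Record the two sets that specify $y'$. The right child holds $(Q,\,b\cup Y\cup y')$.

Both children satisfy (4). By property 2, the recursion ends within $H$ levels. If no node fails, every element eventually falls in some $X$ or $G$, so $\hat u$ is fully defined.

**Decoding.** A node records five sets with at most $3j$ elements in total. Store each recorded element together with its level and the index of its set. The transcript is then a subset of a universe of size $5nH$.

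Nodes on the same level have disjoint sets $F$, so a decoder that knows a node's $(F,b)$ can extract that node's records. From these, the seed and $v$, it computes $z$, the partition, $Y$, the values of $\hat u$ on $X\cup G$, and both children. By induction from the root, $\hat u$ is determined by the seeds and the transcript.

**Length and error.** On each level, the sizes $|F|$ sum to at most $n$, and the distances $d_w(u\cap F,v\cap F)$ sum to at most $k$. Condition at each node on the seeds of its ancestors. Lemma 7 shows that some node fails with probability at most $nHe^{-\rho\ell/8}=1/4$.

Let $J$ be the sum of $j$ over all nodes. Lemma 7 and (5) give $\mathbb EJ\le2\rho kH$. By Markov's inequality, with probability at least $1/2$ no node fails and $J\le8\rho kH$. Call such seeds *good for $u$*.

For good seeds, Lemma 8 and (5) give

$$d_\omega(u,\hat u)\le6kH+J\ell=O(L^2k).$$

The transcript has at most $s=24\rho kH=O(L^2k/\ell)$ entries.

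**The list.** Every set of bases in the ball admits a choice of seeds that is good for at least half of them. There are at most $2^n$ bases, so $n+1$ choices serve them all. Let $\mathcal L$ consist of the resulting approximations. Then

$$\log|\mathcal L|\le\log(n+1)+s\log(5nH+1)=O(L^3k/\ell).\qquad∎$$

## Appendix D. Proofs for the lemmas

We use three classical facts; see Schrijver (2003, Chapters 39–41).

- **Bijective exchange (Brualdi, 1969).** For bases $z,u$ of a matroid, there is a bijection $\sigma:z\setminus u\to u\setminus z$ such that each $z-y+\sigma(y)$ is a base.
- **Intersection (Edmonds, 1970).** The intersection of the base polytopes of two matroids is the convex hull of their common bases.
- **Weight splitting (Frank, 1981).** If $y$ is a common base of maximum $c$-weight, then $c=c_1+c_2$ for some $c_1,c_2$ such that $y$ is a base of maximum $c_i$-weight in the $i$th matroid.

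### D.1 Proof of Lemma 7

Let $r=\ell/8$. Let $\mathrm{Out}(a)$ be the set of ends of walks in $D$ that start at $a$ and have weight at most $r$, allowing the one-vertex walk. Define $\mathrm{In}(a)$ symmetrically. Call $a$ *light* if one of these two sets has at most $2N/3$ vertices.

Start with $P=Q=X=\emptyset$, and let $U$ be the set of all vertices. While $U$ contains a light vertex, choose the first such vertex $a$ and draw $R$ from the exponential distribution with rate $\rho$. Fail if $R>r$.

Suppose $|\mathrm{Out}(a)|\le2N/3$. For $e\in U$, let $\lambda(e)$ be the least weight of a walk from $a$ to $e$ inside $U$, not counting the final vertex, with $\lambda(e)=\infty$ if there is none. Then:

- move $e$ from $U$ to $P$ if $\lambda(e)+w_e\le R$;
- move $e$ from $U$ to $X$ if $\lambda(e)\le R<\lambda(e)+w_e$.

If instead only $\mathrm{In}(a)$ is small, do the same in the reversed graph, with $Q$ in place of $P$.

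As soon as $|P|\ge N/6$, move all of $U$ to $Q$ and stop with $G=\emptyset$. Act symmetrically if $|Q|\ge N/6$. If neither happens before the light vertices run out, put $G=U$.

Each step removes $a$, because $\lambda(a)=0$. There are thus at most $N$ steps, which gives the bound on failure.

*Property 1.* A vertex moved to $P$ in a step has no arc to a vertex $f$ that stays in $U$, since such an arc would give $\lambda(f)\le R$. Symmetrically, a vertex moved to $Q$ in a step has no arc from a vertex that stays in $U$. A forbidden arc would contradict one of these statements at the time its first endpoint left $U$.

*Property 2.* A step adds at most $2N/3$ vertices to $P$ or $Q$, and both had fewer than $N/6$ beforehand. If one of them reaches $N/6$, the other ends with at most $5N/6$.

*Property 3.* For $e,f\in G$, the sets $\mathrm{Out}(e)$ and $\mathrm{In}(f)$ each have more than $2N/3$ vertices. For $N\ge2$ they share at least two vertices, and hence one other than $e$. Concatenating walks at this vertex gives a walk with at least one arc and weight at most $2r$.

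*The probability of $e\in X$.* Condition on the history before a step at which $e\in U$. The probability that this step puts $e$ in $X$ is at most

$$\big(1-\exp(-\rho w_e)\big)\Pr[R\ge\lambda(e)]\le\rho w_e\Pr[R\ge\lambda(e)].$$

When $R\ge\lambda(e)$, either $e$ leaves $U$ or the procedure fails. This happens at most once, so summing over steps gives the bound $\rho w_e$. ∎

### D.2 Proof of Lemma 8

We first show that every closed walk $W$ in $D_z$ with at least one arc satisfies

$$w(W)\le\ell\quad\Longrightarrow\quad\omega(W)\le w(W).\tag{6}$$

The walk alternates between $t$ arcs from $M_1$ and $t$ arcs from $M_2$. Average the indicator vectors of $z-y+x$ over the arcs from $M_1$, and separately over the arcs from $M_2$. Each visit to a vertex is incident to one arc of each kind, so the two averages are the same point $p$.

Thus $p$ lies in both base polytopes. By Edmonds' theorem, it is a convex combination $\sum_i\alpha_iu_i$ of common bases, with all $\alpha_i>0$. Outside $W$, the point $p$ agrees with the binary vector $z$, so every $u_i$ does too. Hence $d_w(u_i,z)\le w(W)\le\ell$, and (H) applies. Weighted distances to $z$ are affine functions on the cube, so

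$$\omega(W)/t=\sum_i\alpha_i\,d_\omega(u_i,z)\le\sum_i\alpha_i\,d_w(u_i,z)=w(W)/t .$$

This proves (6).

If the ground set has one element, then $u=z$ and there is nothing more to prove. Otherwise, property 3 gives $w_e\le\ell/4$ on $G$. Consider a directed path $\Pi$ inside $G$. Cut it into consecutive segments, ending each segment as soon as its $w$-weight reaches $\ell/2$. There are at most $2w(\Pi)/\ell+1$ segments, each of weight at most $3\ell/4$.

Property 3 extends each segment to a closed walk of weight at most $\ell$. By (6), each segment has $\omega$-weight at most $\ell$. Therefore

$$\omega(\Pi)\le2w(\Pi)+\ell.\tag{7}$$

Bijective exchange in both matroids partitions $u\ominus z$ into directed cycles of $D_z$. By property 1, a cycle $Z$ that meets $G$ and avoids $X$ lies entirely in $G$. It satisfies $\omega(Z)\le3w(Z)$, by (6) if $w(Z)\le\ell$ and by (7) otherwise.

Deleting $X$ from the cycles that meet it leaves at most $j$ paths. By property 1, each of them meets $G$ in at most one subpath. Apply (7) to these subpaths and sum all contributions. ∎

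### D.3 Proof of Lemma 9

Write $r_i$ for the rank function of $M_i$, and put $z_X=z\cap X$. We may assume that some common base meets $X$ in $Y$. Define two matroids on $Q$ that do not depend on $u$:

$$N_1=(M_1/Y)|Q,\qquad N_2=(M_2/(P\cup Y))|Q .$$

*Their ranks are close.* No arc goes from $P$ to $Q$. So the fundamental $M_1$-circuit of each $x\in Q\setminus z$ avoids $P$, and the fundamental $M_2$-circuit of each $x\in P\setminus z$ avoids $Q$. Thus $z\setminus P$ spans $Q$ in $M_1$, and $z\setminus Q$ spans $P$ in $M_2$. Consequently,

$$r_1(Q\cup Y)\le|z\cap Q|+|z_X\cup Y|,\qquad r_2(P\cup Y)\le|z\cap P|+|z_X\cup Y| .$$

The set $Y$ is independent, and $P\cup Y\cup Q$ contains a common base. Hence

$$\begin{aligned}\operatorname{rank}N_1-\operatorname{rank}N_2&=\big(r_1(Q\cup Y)-|Y|\big)-\big(|z|-r_2(P\cup Y)\big)\\&\le2|z_X\cup Y|-|Y|-|z_X|=j.\end{aligned}\tag{8}$$

*The map.* Fix $c\in\mathbb R^Q$ with distinct subset sums. Let $\pi(J_1,J_2)$ be the set of maximum $c$-weight among all $y'$ satisfying

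$$J_2\subseteq y'\subseteq Q\setminus J_1,\qquad y'\cup J_1\text{ is a base of }N_1,\qquad y'\setminus J_2\text{ is a base of }N_2.\tag{9}$$

If there is no such set, let $\pi(J_1,J_2)=\emptyset$.

*The choice of $J_1,J_2$.* Given $u$, put $N'_i=(M_i/(u\setminus Q))|Q$. The common bases of $N'_1$ and $N'_2$ are the subsets of $Q$ that complete $u\setminus Q$ to a common base, and $u\cap Q$ is one of them. Let $y$ be the one of maximum $c$-weight, and let $c=c_1+c_2$ be a weight splitting for $y$.

For each $i$, order $Q$ by decreasing $c_i$, breaking ties in favor of elements of $y$. In this order the greedy algorithm for $N'_i$ returns $y$, because $y$ is the unique optimum for $c_i+\epsilon\mathbf 1_y$ when $\epsilon>0$ is small. Recall that the greedy algorithm selects an element exactly when its predecessors do not span it.

We have $Y\subseteq u\setminus Q\subseteq P\cup Y$, and contracting more elements can only enlarge spans. In the first order, the greedy algorithm for $N_1$ therefore returns a superset $y\cup J_1$ of $y$, where $J_1\cap y=\emptyset$. In the second order, the greedy algorithm for $N_2$ returns a subset $y\setminus J_2$, where $J_2\subseteq y$. By (8), $|J_1|+|J_2|\le j$.

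The set $y$ satisfies (9). For any $y'$ satisfying (9), optimality of the two greedy bases gives

$$c_1(y'\cup J_1)\le c_1(y\cup J_1),\qquad c_2(y'\setminus J_2)\le c_2(y\setminus J_2).$$

Cancelling $J_1$ and $J_2$ and adding gives $c(y')\le c(y)$. Hence $\pi(J_1,J_2)=y$, as required.

Exchanging $M_1$ and $M_2$ reverses every arc of $D_z$, which gives the statement for $P$. ∎

## Appendix E. Proof of Theorem 4

Write $g(u)=\langle\mu,v^\star-u\rangle$ and $Z=\max_{u\ne v^\star}|\langle\xi,u-v^\star\rangle|/g(u)$.

*Upper bound.* Let $w$ be admissible and let $\tau$ be feasible for $\mathrm{Pair}(w)$. Integrating the tail bound in Theorem 2 gives $\mathbb EZ\le CL^{7/2}$. Multiplying $\tau$ by $C^2L^7$ makes it feasible for $\Gamma$.

*Lower bound.* Let $\tau$ satisfy $\mathbb EZ\le1$. Consider the linear program that minimizes $t$ over $w\ge0$ subject to

$$d_w(u,u')\ge\|u-u'\|_\tau\quad(u,u'\in\mathcal V),\qquad d_w(u,v^\star)\le t\,g(u)\quad(u\ne v^\star).$$

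It is feasible and bounded below. Index the pairs by $p$, and write $x_p=u-u'$. By duality, the optimal value equals $\sum_p\alpha_p\|x_p\|_\tau$ for some $\alpha,\lambda\ge0$ satisfying

$$\sum_p\alpha_p|x_p|\le\sum_u\lambda_u|u-v^\star|\quad\text{coordinatewise},\qquad\sum_u\lambda_u\,g(u)=1.\tag{10}$$

For a flow class, total unimodularity gives $\mathrm{conv}(\mathcal V)=\{x\in[0,1]^K:Ax=b\}$, where $A$ is the incidence matrix. Given $\xi$, let $\varepsilon_p$ be the sign of $\langle\xi,x_p\rangle$, and put

$$y^\pm=\sum_u\lambda_u(u-v^\star)\pm\sum_p\varepsilon_p\alpha_px_p .$$

Then $Ay^\pm=0$. By (10), the entries of $y^\pm$ are nonnegative outside $v^\star$ and nonpositive on $v^\star$. So both vectors are feasible directions at $v^\star$, and hence are nonnegative combinations of the vectors $u-v^\star$. It follows that $|\langle\xi,y^\pm\rangle|\le-Z\langle\mu,y^\pm\rangle$. Therefore

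$$2\sum_p\alpha_p|\langle\xi,x_p\rangle|=\langle\xi,y^+-y^-\rangle\le-Z\langle\mu,y^++y^-\rangle=2Z .$$

Since $\mathbb E|\langle\xi,x_p\rangle|=\sqrt{2/\pi}\,\|x_p\|_\tau$, the program has value at most $\sqrt{\pi/2}$. For an optimal $w$, the vector $\sqrt{2/\pi}\,w$ is admissible, and $(\pi/2)\tau$ is feasible for it in (2). Hence $\mathrm{Pair}^\star(\mu)\le\frac\pi2\Gamma(\mu)$. ∎
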